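# Which Outcomes Are Possible? A Dichotomy for Ranking Queries over Partial Voting Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Given partial votes, one may ask whether a candidate can win, whether it can miss the top $k$, or whether a given set can take the first $k$ places. Each question asks whether some completion satisfies a conjunction of comparisons between candidates and bounds on their ranks. We classify this problem for every hereditary class of such conjunctions, with ties broken by an order given as input. Under plurality and veto, it is NP-complete if the class contains arbitrarily large members of one of four explicit families, and solvable in polynomial time otherwise. Under every positional scoring rule that is equivalent to neither of these two for all large numbers of candidates, it is NP-complete if the queries have unbounded size. Queries of bounded size are tractable when the scores are polynomial. For example, under plurality one can efficiently decide whether any number of disjoint head-to-head results can occur together, whereas deciding whether a given full ranking can occur is NP-complete.

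## 1 Introduction

A positional scoring rule turns the voters' rankings into a ranking of all candidates. When the votes are only partly known, so is this ranking, and we would like to know what can still happen in it. Konczak and Lang [2005] asked this about the first place, introducing the possible and necessary winners. For pure scoring rules, the complexity of both problems is fully classified [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012].

Imber and Kimelfeld [2020a] looked past the first place and found that similar questions can differ sharply in complexity. Under plurality, it is NP-complete to decide whether one given candidate can finish in the top $k$. Yet it is easy to decide whether $k$ given candidates can do so together. Under Borda with a fixed $k$, it is easy to decide whether a candidate can miss the top $k$, and hard to decide whether it can get there. A sequel extends the hardness for an input $k$ to all scoring rules [Imber and Kimelfeld, 2020b]. These results treat one question at a time, and leave open what makes a question about the ranking tractable.

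We answer this for *ranking queries*: arbitrary conjunctions of the statements "$x$ defeats $y$," "$x$ is a top-$k$ winner," and "$x$ is not a top-$k$ winner," where $k$ may vary between statements. Our dichotomy (Theorem 2) covers every *hereditary* class of queries, that is, every class closed under deleting candidates and rank cutoffs. Under plurality and veto there are exactly four sources of hardness, of which top-$k$ membership is one. A single algorithm handles every class that avoids all four. We call a rule *rich* if it differs from plurality and veto for all large numbers of candidates. For rich rules, every hereditary class of unbounded size is hard.

Table 1 gives examples. The first four rows recover the picture of Imber and Kimelfeld. The first and fourth also strengthen it, since their hardness results for fixed $k$ assume strong purity and polynomial scores, and ours need neither (Corollary 1).

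| Can it happen that… | Plurality, veto | Rich rules |
|---|---|---|
| $c$ is in the top $k$, for fixed $k$? | P | NP-c |
| $c$ is outside the top $k$, for fixed $k$? | P | P (polynomial scores) |
| $c$ is in (or outside) the top $k$, for input $k$? | NP-c | NP-c |
| a given set is the top-$k$ set? | P | NP-c |
| a fixed number $t\ge2$ of given tiers finish in order? | P | NP-c |
| each of many disjoint pairs has a given winner? | P | NP-c |
| each of many disjoint triples has a given winner? | NP-c | NP-c |
| all of one party defeat all of another, apart from a bounded number of listed exemptions per candidate? | P | NP-c |
| the outcome is a given full ranking? | NP-c | NP-c |

*Table 1: Instances of Theorem 2. Each row stands for the hereditary class generated by its queries.*

Other refinements of the possible-winner problem restrict the ballots rather than the question [Dey and Misra, 2017; Kenig, 2019; Chakraborty and Kolaitis, 2020]. Work on election databases classifies fixed queries that refer to the set of winners [Kimelfeld et al., 2018; 2019]. Our queries are part of the input and refer to the whole ranking. Our algorithm extends the approach of Imber and Kimelfeld of guessing a threshold score and solving a matching problem. The main new step is a polynomial-size description of all rankings that satisfy a query without large obstructions. It adapts the classical bound on the number of maximal independent sets in graphs without large induced matchings [Balas and Yu, 1989; Farber et al., 1993].

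## 2 Preliminaries

**Scoring Rules.** Let $C$ be a set of $m$ candidates. A *positional scoring rule* specifies, for each $m\ge2$, a vector of natural numbers $s_1\ge\dots\ge s_m$ with $s_1>s_m$, computable in time polynomial in $m$. A vote is a linear order on $C$, and it gives $s_j$ points to its $j$th candidate. The *outcome* of a profile of votes ranks the candidates by total score, with ties resolved by a given linear order, the *tie breaker*. A candidate *defeats* those after it in the outcome.

A rule has *polynomial scores* if $s_1$ is polynomially bounded in $m$. It is *pure* if each vector arises from the previous one by inserting an entry. A vector is *simple* if $s_2=s_m$ or $s_1=s_{m-1}$, that is, if it ranks candidates as plurality $(1,0,\dots,0)$ or veto $(1,\dots,1,0)$ does. A rule is *rich* if only finitely many of its vectors are simple. Deleting an entry from a simple vector leaves a constant vector or a simple vector of the same type. Hence every pure rule is rich or is equivalent to plurality or veto.

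We use the *reversal* argument of Imber and Kimelfeld [2020a]. Replacing each $s_j$ by $s_1-s_{m+1-j}$, and reversing the votes and the tie breaker, reverses the outcome. This exchanges plurality with veto and maps non-simple vectors to non-simple ones.

**Partial Profiles.** A *partial profile* consists of $n$ partial orders on $C$, and a *completion* extends each of them to a linear order. A *possible* winner has maximum score in some completion, and a *necessary* winner has maximum score in all of them.

**Theorem 1** (Classification Theorem [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012]). *Necessary winners are recognizable in polynomial time under every positional scoring rule. Recognizing possible winners takes polynomial time under plurality and veto, and is NP-complete under the remaining pure rules.*

**Ranking Queries.** We express rank bounds by *lines*. A line has an *index* $k\in\{0,\dots,m\}$ and marks the point after the first $k$ candidates. A *query* $Q$ is a strict partial order $\rhd$ on $C$ together with a finite set of lines, in which the lines form a chain with nondecreasing indices. We read $a\rhd b$ as "$a$ is above $b$."

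A ranking *satisfies* $Q$ if inserting the lines at their indices yields a linear extension of $\rhd$. Thus $x\rhd y$ says that $x$ defeats $y$. For a line $\ell$ of index $k$, $x\rhd\ell$ says that $x$ is a top-$k$ winner, and $\ell\rhd x$ says that it is not. Every satisfiable conjunction of such statements becomes a query by transitive closure. We consider only queries that some ranking satisfies.

To *restrict* $Q$, choose a satisfying ranking $R$, a nonempty set of candidates, and a set of lines. Keep the order induced on these elements, and set the index of each kept line to the number of kept candidates before it in $R$. A *minor* of $Q$ results from a sequence of restrictions. A class of queries is *hereditary* if it is closed under restriction and renaming.

For a fixed rule and a class $\mathcal Q$, the problem $\mathsf{Poss}(\mathcal Q)$ is the following. Given a partial profile, a tie breaker, and a query promised to lie in $\mathcal Q$, does the outcome of some completion satisfy the query? The problem is in NP, since a completion is a certificate. Its complement asks whether the disjunction of the negated statements holds necessarily.

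**Width and Size.** A *cherry* is a set of three candidates, one of which is comparable to both others. The following queries are the *obstructions of order $t$*.

1. A **series** has no lines. Its candidates are partitioned into cherries $Z_1,\dots,Z_t$, and no member of $Z_j$ is above a member of $Z_i$ for $i<j$.
2. A **bundle** has no lines. Its candidates are partitioned into $t$ chains $x_i\rhd y_i\rhd z_i$, and no $y_i$ is comparable to a candidate outside its chain. By transitivity, all comparisons between different chains have the form $x_i\rhd z_j$.
3. A **staircase** has candidates $x_1,\dots,x_t$ and lines $\ell_1,\dots,\ell_t$. Either every $\ell_i$ has index $i$ and $x_i\rhd\ell_i$, or every $\ell_i$ has index $i-1$ and $\ell_i\rhd x_i$. Further comparisons are allowed. Exactly one ranking satisfies a staircase.
4. A **contest** has $2t+1$ candidates, one line $\ell$, and a single comparison. This is either $x\rhd\ell$ with index $t+1$, or $\ell\rhd x$ with index $t$.

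The *width* of $Q$ is the largest order of an obstruction among its minors, or $0$ if there is none.

For a candidate $x$, let $k_x$ be the least index of a line below $x$, or $m$ if there is none. Let $j_x$ be the greatest index of a line above $x$, or $0$ if there is none. A ranking satisfies $Q$ exactly when it respects the comparisons between candidates and $j_x<\operatorname{rank}(x)\le k_x$ for all $x$. The *size* of $Q$ is the number of comparable pairs of candidates plus $\sum_x(j_x+m-k_x)$.

We can now state the main result.

**Theorem 2.** *Let $\mathcal Q$ be a hereditary class of queries.*

1. *Under plurality and veto, $\mathsf{Poss}(\mathcal Q)$ is solvable in polynomial time if $\mathcal Q$ has bounded width, and is NP-complete otherwise.*
2. *Under every rich rule, $\mathsf{Poss}(\mathcal Q)$ is NP-complete if $\mathcal Q$ has unbounded size. It is solvable in polynomial time if $\mathcal Q$ has bounded size and the rule has polynomial scores.*

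Theorem 2 is the combination of Theorems 3–6 below.

**Additional Notation.** An *up-set* of a partial order contains everything above each of its members. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. We use three standard facts about finite partial orders.

- Between two nested up-sets there are up-sets of all intermediate sizes.
- Any chain of nested up-sets occurs among the prefixes of some linear extension.
- Every linear extension of an induced suborder extends to one of the whole order.

## 3 Hardness of Ranking Queries

### 3.1 Plurality and Veto

**Theorem 3.** *If $\mathcal Q$ is hereditary and has unbounded width, then $\mathsf{Poss}(\mathcal Q)$ is NP-complete under plurality and under veto.*

*Proof.* One of the four kinds of obstruction occurs in $\mathcal Q$ with unbounded order.

Suppose that contests do. By restriction, $\mathcal Q$ contains all satisfiable queries "$x$ is a top-$k$ winner" or all satisfiable queries "$x$ is not a top-$k$ winner." With $k$ in the input, deciding the possibility of either statement is NP-hard under both rules [Imber and Kimelfeld, 2020a, Theorems 2 and 3].

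Each other obstruction consists of $t$ *blocks*: cherries, chains, or pairs $\{x_i,\ell_i\}$. Deleting blocks is a restriction that preserves the kind. Number the elements of each block along a linear extension. Color each pair of blocks $i<j$ by the order induced on their numbered elements.

There are finitely many colors. By Ramsey's theorem, some color has arbitrarily large monochromatic sets of blocks. By heredity, for every $t$ the class contains the obstruction $Q_t$ in which all pairs have this color. In particular, $Q_t$ is constructible in time polynomial in $t$, and all its blocks have the same internal order.

A staircase of order $3t$ is equivalent to a chain of $3t$ candidates, which is a series with identical blocks. It therefore suffices to treat series and bundles with identical blocks. Both families are closed under reversal, so we consider only plurality.

We reduce from *three-dimensional matching* [Garey and Johnson, 1979]. We are given disjoint sets $E_1,E_2,E_3$ of size $q$ and $t$ triples in $E_1\times E_2\times E_3$, and ask whether some of the triples cover every element exactly once. We may assume that every element lies in a triple.

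Take the obstruction with $t$ blocks, and let $c_{i1},c_{i2},c_{i3}$ be the candidates of block $i$. For every $e\in E_j$, create a voter whose maximal candidates are the $c_{ij}$ for which triple $i$ contains $e$. In a completion, let $X_{ij}$ be the number of these voters who rank $c_{ij}$ first. Then
$$X_{ij}\in\{0,1\},\qquad \sum_i X_{ij}=q\quad(j=1,2,3).\tag{1}$$
We add complete votes as follows.

*Series.* Give each candidate of block $i$ another $2(t-i)$ points, and break ties within a block by its numbering. Earlier blocks always defeat later ones. For $j<j'$, candidate $c_{ij}$ defeats $c_{ij'}$ exactly when $X_{ij}\ge X_{ij'}$.

*Bundle.* Give another point to every $x_i=c_{i1}$ and every $y_i=c_{i2}$. The tie breaker lists all $x_i$, then all $z_i$, and then all $y_i$. Every $x_i$ always defeats every $z_j$. Moreover, $x_i$ defeats $y_i$ exactly when $X_{i1}\ge X_{i2}$, and $y_i$ defeats $z_i$ exactly when $X_{i2}\ge X_{i3}$.

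In both cases there is a connected graph on $\{1,2,3\}$ such that the query holds exactly when $X_{ij}\ge X_{ij'}$ for all $i$ and all edges $j<j'$. By (1), these inequalities hold exactly when $X_{i1}=X_{i2}=X_{i3}$ for all $i$. This says that each triple is chosen by all three of its elements or by none. Such a completion exists if and only if there is a perfect three-dimensional matching. ∎

### 3.2 Beyond Plurality and Veto

For non-simple vectors, upper bounds on individual scores are already hard to satisfy. This is the source of the hardness in Theorem 1. We need a version that assumes no purity and controls the other candidates, so we give a direct proof. Its first gadget follows the graph-balancing reduction of Ebenlendr et al. [2014]. Scores are adjusted by circular votes, as in Baumeister et al. [2011].

Call a CNF formula *special* if every clause has at most three literals, and every variable occurs positively in two clauses and negatively in a third. Satisfiability of special formulas is NP-complete, by the construction of Tovey [1984] followed by negating variables where needed.

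**Lemma 1.** *Suppose we are given a non-simple vector of length $m$, a special formula $\varphi$ with $N$ variables and clauses in total, distinct candidates $x_1,\dots,x_N,d$, and a level $h(z)\in\{1,\dots,m\}$ for every candidate $z\ne d$. In polynomial time we can construct a partial profile and numbers $L_1<\dots<L_m$ with the following properties.*

1. *In every completion, each $z\notin\{x_1,\dots,x_N,d\}$ has score $L_{h(z)}$.*
2. *In every completion, candidates of higher level have higher scores, and $d$ has the strictly lowest score.*
3. *The formula $\varphi$ is satisfiable if and only if some completion gives every $x_i$ a score of at most $L_{h(x_i)}$.*

*Proof.* Identify $x_1,\dots,x_N$ with the variables and clauses. We build at most $3N$ partial votes, each with a reference completion. In each vote, only a window of consecutive positions is undecided, and the remaining candidates occupy the other positions in a fixed order.

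Let $\Delta_z$ be the score of $z$ in a completion minus its score in the reference completion. We define bounds $b_z$, equal to $0$ unless stated otherwise, such that $\varphi$ is satisfiable exactly when some completion has $\Delta_{x_i}\le b_{x_i}$ for all $i$. Consider a variable $v$ that occurs positively in clauses $c_1,c_2$ and negatively in $c_3$.

*Case 1: the vector has at least three values.* Choose $p<p'$ with
$$s_p>s_{p+1}=\dots=s_{p'}>s_{p'+1}.$$
Put $\alpha=s_p-s_{p+1}$, $\beta=s_{p'}-s_{p'+1}$, and $\gamma=\min(\alpha,\beta)$.

One vote has the window $p,\dots,p'+1$. It contains a chain that begins with $c_3$ and ends with $d$, together with $v$, which is incomparable to the chain. The reference completion puts $v$ last in the window. The inner candidates of the chain always receive $s_{p+1}$. Candidate $c_3$ loses points only if $v$ comes first, and then $c_3$ loses $\alpha$ and $v$ gains $\alpha+\beta$.

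For $i=1,2$, another vote leaves $c_i$ and $v$ unordered in two adjacent positions whose scores differ by $\gamma$. The reference completion puts $c_i$ first, so the other completion moves $\gamma$ points from $c_i$ to $v$.

Say that $v$ *relieves* a clause that loses points in one of these three votes. Set $b_c=-\gamma$ for every clause $c$, and $b_v=\alpha+\beta$. A clause meets its bound exactly when it is relieved. Within its own bound, $v$ can relieve $c_3$, or both $c_1$ and $c_2$, but not $c_3$ together with another clause.

*Case 2: the vector has two values.* The only drop is $\gamma=s_p-s_{p+1}$, where $2\le p\le m-2$ because the vector is not simple. One vote has the window $p-1,\dots,p+2$, which contains two mutually incomparable chains $c_1\succ c_2$ and $c_3\succ d$. The two upper positions go to $\{c_1,c_2\}$, $\{c_1,c_3\}$, or $\{c_3,d\}$.

Say that $v$ relieves the clauses in the two lower positions. Again, it can relieve $c_3$, or both $c_1$ and $c_2$, but not $c_3$ together with another clause. Take any reference completion. If it relieves clause $c$ exactly $a$ times, set $b_c=(a-1)\gamma$. Then $c$ meets its bound exactly when it is relieved at least once. The variables have $\Delta_v=b_v=0$.

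In both cases, a satisfying assignment lets each variable relieve the clauses it satisfies. Conversely, if all bounds are met, we satisfy $\varphi$ by making $v$ false exactly when it relieves $c_3$.

It remains to adjust the scores. Add the $m-1$ nontrivial cyclic shifts of every reference vote, so that all candidates have equal reference totals. To transfer $s_j-s_{j+1}$ points from $d$ to $z$, take a vote with $d,z$ in positions $j,j+1$. Add its $m$ cyclic shifts, exchanging $d$ and $z$ in the unshifted vote.

Put $\sigma=s_1-s_m$ and $M=13N\sigma$. Transfer $h(z)M-b_z$ points to every $z\ne d$. Each amount is a sum of polynomially many differences $s_j-s_{j+1}$, so polynomially many votes suffice. For a common constant $K$, the score of $z\ne d$ is now
$$K+h(z)M+\Delta_z-b_z,$$
where $|\Delta_z-b_z|\le6N\sigma<M/2$. The score of $d$ is below $K+M/2$. The three properties follow with $L_h=K+hM$. ∎

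**Theorem 4.** *If $\mathcal Q$ is hereditary and has unbounded size, then $\mathsf{Poss}(\mathcal Q)$ is NP-complete under every rich rule.*

*Proof.* We first derive three hard families from Lemma 1. In each, we take enough candidates that the vector is non-simple.

- *"$c$ is first."* Choose $x_1,\dots,x_N,d$ different from $c$, set all levels to $1$, and let $c$ win all ties.
- *"$c$ is last."* This follows by reversal.
- *The matching $\{y_i\rhd x_i:i\le t\}$, or the chain $y_1\rhd x_1\rhd\dots\rhd y_t\rhd x_t$.* Take $t>N$ and $d=x_t$. Give the candidates of pair $i$ other than $d$ level $t+1-i$, and let $y_i$ win ties against $x_i$.

In each case the query is possible exactly when $\varphi$ is satisfiable. We now find one of these families in $\mathcal Q$.

Suppose that the number of comparable pairs of candidates is unbounded. Delete the lines and consider the comparability graphs. If their degrees are bounded, they have arbitrarily large induced matchings. Otherwise, some candidate has arbitrarily many others below it or above it, and these contain a long chain or a large antichain. So $\mathcal Q$ contains all matchings, all chains, all queries that just place one candidate above the rest, or all queries that just place one below the rest.

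Suppose instead that the number of comparable pairs is bounded. Call a candidate *free* if it is comparable to no other candidate. All but boundedly many candidates are free. By symmetry, assume that $\sum_x(m-k_x)$ is unbounded. We restrict along any satisfying ranking.

If a single term $m-k_x$ is unbounded, keep $x$, a line $\ell$ below $x$ of index $k_x$, and the free candidates ranked after $\ell$. None of these is below $\ell$ in $\rhd$, since it would then be below $x$. The only comparison left is $x\rhd\ell$, with index $1$. This says that $x$ is first.

Otherwise, unboundedly many candidates have $k_x<m$. Since the lines form a chain, they are all above one line $\ell$ of index less than $m$. Keep the free ones among them, the line $\ell$, and the last candidate $z$ of the ranking. The resulting query places exactly the candidates other than $z$ above a line that precedes the last position. This says that $z$ is last.

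In every case, heredity supplies the explicit query for every number of candidates that the reduction needs. ∎

**Corollary 1.** *For every rich rule and every fixed $k\ge1$, it is NP-complete to decide whether a candidate is a possible top-$k$ winner, and whether a set is a possible top-$k$ set.*

*Proof.* In the reduction for "$c$ is first," include $k-1$ further candidates of level $2$. They always take the first $k-1$ places, and $c$ can take place $k$ exactly when $\varphi$ is satisfiable. ∎

## 4 The Case of Bounded Size or Width

### 4.1 Tractability for Bounded Size

This case follows directly from a result of Imber and Kimelfeld [2020a, Lemma 4]. For a rule with polynomial scores and a fixed number $q$, the score vectors that $q$ given candidates can jointly attain can be listed in polynomial time.

**Theorem 5.** *If $\mathcal Q$ has bounded size, then $\mathsf{Poss}(\mathcal Q)$ is solvable in polynomial time under every rule with polynomial scores.*

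*Proof.* For every candidate $x$, guess $m-k_x$ candidates that it defeats and $j_x$ candidates that defeat it. There are polynomially many guesses. Each turns the query into a bounded number of comparisons, which we test on all joint score vectors of the candidates involved. ∎

### 4.2 Tractability for Bounded Width

Queries of bounded width may constrain all the candidates, so they need a different method.

**Theorem 6.** *Let $w\ge1$. Under plurality and veto, the possibility of a query of width at most $w$ can be decided in time $I^{O(w^3)}$, where $I$ is the length of the input.*

The proof occupies the rest of this section. We first replace the lines by comparisons. We then confine each candidate to an interval of the ranking, in such a way that most comparisons hold automatically. The comparisons that remain reduce to a matching problem.

#### Removing the Lines

A series or a bundle *in* a partial order means an induced suborder of that form.

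**Lemma 2.** *Given a query $Q$ of width at most $w$, we can list in time $I^{O(w^3)}$ partial orders on $C$ with two properties.*

1. *A ranking satisfies $Q$ exactly when it extends one of the listed orders.*
2. *No listed order contains a series or a bundle of order greater than $5w$.*

*Proof.* Let $H_0$ be the order that $Q$ induces on $C$. We first enforce the bounds $\operatorname{rank}(x)\le k_x$ by a branching procedure that maintains an order $H\supseteq H_0$, initially $H_0$.

Call $x$ *open* if fewer than $m-k_x$ candidates are below it in $H$. If no candidate is open, every linear extension of $H$ meets these bounds, and we output $H$. Otherwise, we perform the following two steps and repeat. We take transitive closures throughout and abandon branches that create a cycle.

1. Choose an open candidate $x$, and put all other open candidates above it. Call the resulting order $H'$.
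2. Choose an up-set $U$ of $H'$ of size $k_x$ that contains $x$ and nothing below $x$. Put $x$ above every candidate outside $U$.

After these steps $x$ is no longer open. We call it an *anchor*.

*Every satisfying ranking survives.* Suppose that $R$ satisfies $Q$ and extends $H$. Choose as $x$ the last open candidate in $R$, so that $R$ extends $H'$. Step 1 adds nothing below $x$, so the candidates not below $x$ form an up-set of size greater than $k_x$. It contains the prefix of $R$ that ends in $x$, which is an up-set of size at most $k_x$. Choose $U$ between these two sets. Then $R$ extends the new order.

*The set $U$ respects a line.* Since $x$ is open, $k_x<m$, and there is a line $\ell_x$ below $x$ of index $k_x$. We claim that every admissible $U$ satisfies
$$z\rhd\ell_x\ \Rightarrow\ z\in U,\qquad \ell_x\rhd z\ \Rightarrow\ z\notin U.\tag{2}$$
The second implication holds because $z$ is below $x$. For the first, an open $z$ equals $x$ or is above it in $H'$, so it lies in $U$. If $z$ is not open, then at least $m-k_z\ge m-k_x$ candidates are below it. They cannot all lie outside $U$ together with $z$, so again $z\in U$.

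*There are few choices of $U$.* Let $U,U'$ be two choices in the same step. By (2), the members of $U\setminus U'$ and $U'\setminus U$ are incomparable to $\ell_x$. They are also incomparable to $x$. Since both sets are up-sets, no member of $U\setminus U'$ is comparable to a member of $U'\setminus U$.

Chains of $H_0$ have at most $3w+2$ candidates, as a longer chain contains a series of order $w+1$. So $C$ is a union of $3w+2$ antichains of $H_0$. If $|U\setminus U'|>w(3w+2)$, there are therefore antichains $A\subseteq U\setminus U'$ and $B\subseteq U'\setminus U$ of size $w+1$.

Delete all lines of $Q$ except $\ell_x$. By (2), a linear extension of $H_0$ with prefix $U$ satisfies the resulting query. Restricting along it to $A\cup B\cup\{x,\ell_x\}$ gives a contest of order $w+1$, a contradiction. Hence $|U\setminus U'|\le w(3w+2)$.

We can find one choice of $U$, if any exists, by enlarging the smallest up-set containing $x$. We then list the others by trying $m^{O(w^2)}$ modifications.

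*There are few rounds.* Suppose that a branch chooses $(x_1,U_1),\dots,(x_d,U_d)$. Candidate $x_{i+1}$ was open in round $i$, so it was put above $x_i$. Therefore $U_{i+1}\subseteq U_i-x_i$.

Take a linear extension of $H_0$ that has all the $U_i$ as prefixes. By (2), it satisfies the query obtained by keeping only the lines $\ell_{x_i}$. It lists the anchors and their lines in the order
$$x_d,\ \ell_{x_d},\ \dots,\ x_1,\ \ell_{x_1}.$$
Restricting to these elements gives a staircase of order $d$, so $d\le w$. The procedure thus has $m^{O(w^3)}$ branches.

Run the symmetric procedure, again from $H_0$, for the bounds $\operatorname{rank}(x)>j_x$. For each pair of outputs of the two procedures, list the transitive closure $H$ of their union, unless it has a cycle. This proves property 1.

For property 2, note that $H$ has at most $2w$ anchors. Every comparison in $H\setminus H_0$ follows from a path through an anchor, possibly as an endpoint.

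Given a series in $H$, take a linear extension that lists its cherries one after another. Each anchor lies within the span of at most one cherry. The remaining cherries form a series in $H_0$, so the order is at most $3w$.

In a bundle of $H$, an anchor lies weakly between $x_i$ and $y_i$ for at most one $i$, since otherwise some $x_j$ with $j\ne i$ would be above $y_i$. The same holds for $y_i$ and $z_i$. Deleting at most $4w$ chains therefore leaves a bundle in $H_0$, so the order is at most $5w$. ∎

#### Confining the Candidates to Intervals

Call a set of vertices of a graph *sparse* if each member has at most one neighbor in the set. In a comparability graph, these are the sets that contain no cherry.

**Lemma 3.** *Let $G$ be a graph on $m$ vertices that does not contain $t+1$ disjoint connected triples with no edges between them. Then the maximal sparse sets of $G$ can be listed in time $m^{O(t+1)}$.*

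*Proof.* Order the vertices as $v_1,\dots,v_m$, and let $G_i$ be the subgraph induced by the first $i$. For a sparse set $S$, let $g(S)$ be the maximal sparse set obtained by scanning the vertices in order and adding each one whenever possible.

Let $D\ne g(\emptyset)$ be a maximal sparse set, and write $D_i=D\cap\{v_1,\dots,v_i\}$. Take the least $i$ with $g(D_i)=D$. Then $i\ge1$ and $v_i\in D$. The scan from $D_i$ adds no vertex of $G_i$, so $D_i$ is a maximal sparse set of $G_i$.

The scan from $D_{i-1}$ adds some vertex before $v_i$. Otherwise it would add $v_i$ and then coincide with the scan from $D_i$. Let $u$ be the first vertex it adds. Then $D_{i-1}+u$ is sparse and $D_i+u$ is not. Hence $D_i+u$ contains a connected triple $Z$ that includes $u$ and $v_i$.

Let $S$ be the union of the components of $G[D_i]$ that contain a vertex of $Z$ or a neighbor of $u$. Since $u$ has at most one neighbor in $D_{i-1}$, there are at most three such components, and $|S|\le6$. Obtain $G'$ from $G_i$ by deleting $S+u$ and all neighbors of these vertices.

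The set $E=D_i\setminus S$ lies in $G'$. It is a maximal sparse set there, because a vertex of $G'$ that could be added to $E$ could also be added to $D_i$. Moreover, $D=g(S\cup E)$.

The algorithm outputs $g(\emptyset)$ and then tries all $i,u,S$ such that $|S|\le6$ and $S+u$ contains a connected triple. For each choice, it recursively lists the maximal sparse sets $E$ of $G'$, and outputs $g(S\cup E)$ whenever $S\cup E$ is sparse. Each recursive call sets aside a connected triple with no neighbor in the remaining graph. The recursion therefore has depth at most $t$, and its branching is polynomial. ∎

A *layout* of a partial order $H$ assigns to every candidate $x$ a nonempty interval $J(x)=[a(x),b(x)]\subseteq\{1,\dots,q\}$, subject to two conditions.

- **(L1)** If $x$ is above $y$, then $a(x)\le a(y)$ and $b(x)\le b(y)$.
- **(L2)** For every $j$, the set $\{x:j\in J(x)\}$ is sparse.

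A ranking *fits* the layout if it can be cut into $q$ consecutive parts, possibly empty, so that every $x$ lies in a part whose number belongs to $J(x)$.

**Lemma 4.** *Suppose that $H$ contains no series of order greater than $t$, where $t\ge1$. In time $m^{O(t^2)}$ we can list layouts with $q=2t+1$ such that every linear extension of $H$ fits one of them.*

*Proof.* A *band* is a pair of up-sets $B\subseteq A$ such that $A\setminus B$ is sparse. It is *maximal* if no band arises by removing a candidate from $B$ or adding one to $A$. We first show that there are few maximal bands.

Let $(B,A)$ be maximal, let $K=A\setminus B$, and let $x\in B$. Choose a minimal member $x'$ of $B$ that equals $x$ or is below it. Since $B-x'$ is an up-set, $K+x'$ contains a cherry. Every member of $K$ comparable to $x'$ is below $x'$, and hence below $x$. So $x$ is above a member of $K$, and $K+x$ contains a cherry.

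Symmetrically, $K+x$ contains a cherry for every $x\notin A$. Such an $x$ is above no member of $K$, because $A$ is an up-set. Thus $K$ is a maximal sparse set, and it determines the band:
$$B=\{x\notin K: x\text{ is above a member of }K\},\qquad A=B\cup K.$$
Mutually incomparable cherries form a series, so Lemma 3 lets us list the maximal bands in time $m^{O(t)}$.

Now cut a linear extension $R$ greedily into longest sparse parts. Any two consecutive parts together contain a cherry. So $2t+2$ parts would give a series of order $t+1$, and $q$ parts suffice. Let $P_j$ be the union of the first $j$ parts, with $P_0=\emptyset$. Enlarge each band $(P_{j-1},P_j)$ to a maximal band $(B_j,A_j)$, so that $B_j\subseteq P_{j-1}$ and $P_j\subseteq A_j$. Define
$$a(x)=1+\max\{j:x\notin A_j\},\qquad b(x)=\min\{j:x\in B_j\}-1,$$
where an empty maximum is $0$ and an empty minimum is $q+1$.

If $x$ is in part $i$, then $x\in A_j$ for $j\ge i$ and $x\notin B_j$ for $j\le i$. Hence $a(x)\le i\le b(x)$. Condition (L1) holds because all $A_j$ and $B_j$ are up-sets. Condition (L2) holds because $j\in J(x)$ implies $x\in A_j\setminus B_j$. So $R$ fits this layout.

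It therefore suffices to try all $q$-tuples of maximal bands and keep the resulting assignments that are layouts. ∎

#### Reduction to Matching

We use the following theorem of Edmonds and Johnson [1970]; see also Schrijver [2003, Chapter 36]. Consider a system of linear equations and inequalities over bounded integer variables, with an integer coefficient matrix. If the absolute values in every column sum to at most two, not counting the bounds on individual variables, then feasibility is decidable in polynomial time.

*Proof of Theorem 6.* Put $t=5w$ and $q=2t+1$. Try every order $H$ from Lemma 2 and every layout of $H$ from Lemma 4. It suffices to decide whether the outcome of some completion extends $H$ and fits the layout.

Let $\pi(x)$ be the number of candidates after $x$ in the tie breaker. The outcome sorts the candidates by the distinct integer keys
$$\kappa(x)=m\cdot\operatorname{score}(x)+\pi(x),$$
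which lie in $[0,m(n+1))$. It fits the layout exactly when there are integers $m(n+1)=\theta_0\ge\theta_1\ge\dots\ge\theta_q=0$ such that
$$\theta_{b(x)}\le\kappa(x)<\theta_{a(x)-1}\quad\text{for all }x.\tag{3}$$
Try all such thresholds. Then (3) is a lower and an upper bound on each score.

Consider a comparison $x\rhd y$ of $H$. If $J(x)$ and $J(y)$ are disjoint, then (L1) gives $b(x)<a(y)$, and (3) implies that $x$ defeats $y$. Otherwise, call the comparison *live*. For a live comparison, (L1) gives
$$a(y)\in J(x)\quad\text{and}\quad b(x)\in J(y).\tag{4}$$
By (4) and (L2), each candidate has at most one live comparison with a candidate above it, and at most one with a candidate below it. Call a candidate *inner* if it has both.

There are at most $q^2t$ inner candidates. To see this, let $y_1,\dots,y_d$ be inner candidates with the same interval $[a,b]$, and let $x_i\rhd y_i\rhd z_i$ be their live comparisons. By (4), the intervals of all $x_i$ and $y_i$ contain $a$. By (L2), the pairs $\{x_i,y_i\}$ are therefore disjoint and mutually incomparable. The same holds for the pairs $\{y_i,z_i\}$, using $b$. Also $x_i\ne z_j$, since otherwise $y_j\rhd y_i$. These chains form a bundle, so $d\le t$.

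Try all scores for the inner candidates, which gives at most $(n+1)^{q^2t}$ choices. Every live comparison involving an inner candidate becomes a bound on a score. The remaining live comparisons are pairwise disjoint.

Under plurality, introduce a variable $u_{vx}\in\{0,1\}$ for every voter $v$ and every candidate $x$ that is maximal in that voter's order. Introduce an integer variable $S_x$ for the score of $x$, with the bounds obtained above. Impose
$$\sum_x u_{vx}=1\ \text{ for every }v,\qquad \sum_v u_{vx}-S_x=0\ \text{ for every }x.$$
For every remaining live comparison $x\rhd y$, impose $S_x-S_y\ge0$ if $x$ wins the tie, and $S_x-S_y\ge1$ otherwise. Under veto, use minimal candidates, and replace the second equation by $\sum_vu_{vx}+S_x=n$.

The system is feasible exactly when some completion agrees with the guesses and has an outcome that extends $H$. Every variable occurs in at most two constraints, with coefficient $\pm1$, so feasibility is decidable in polynomial time. The total number of guesses is $I^{O(w^3)}$. ∎

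## 5 Concluding Remarks

We have determined which hereditary classes of ranking queries are tractable under plurality, veto, and every rich rule with polynomial scores. This includes every pure rule with polynomial scores. Under plurality and veto, the difference between top-$k$ sets and top-$k$ membership is one case of a boundary described by four obstructions.

Several questions remain. The dichotomy does not cover non-hereditary classes, and it does not decide queries of bounded size under superpolynomial scores. The reduction for bundles uses the tie breaker, so other conventions for ties may have a different boundary. We also do not know the best dependence on the width in Theorem 6. Finally, quotas such as "at least $j$ members of a group finish in the top $k$" lie outside our language, and adding them would extend the classification to diversity constraints.

## References

- E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 1989.
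- D. Baumeister, M. Roos, and J. Rothe. Computational complexity of two variants of the possible winner problem. *AAMAS*, 2011.
- D. Baumeister and J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Information Processing Letters*, 2012.
- N. Betzler and B. Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. *Journal of Computer and System Sciences*, 2010.
- V. Chakraborty and P. G. Kolaitis. The complexity of possible winners on partial chains. arXiv:2002.12510, 2020.
- P. Dey and N. Misra. On the exact amount of missing information that makes finding possible winners hard. *MFCS*, 2017.
- T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. *Algorithmica*, 2014.
- J. Edmonds and E. L. Johnson. Matching: A well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, 1970.
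- M. Farber, M. Hujter, and Z. Tuza. An upper bound on the number of cliques in a graph. *Networks*, 1993.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- A. Imber and B. Kimelfeld. The complexity of determining the necessary and possible top-k winners in partial voting profiles. arXiv:2002.09212, 2020a.
- A. Imber and B. Kimelfeld. Computing the extremal possible ranks with incomplete preferences. arXiv:2005.08962, 2020b.
- B. Kenig. The complexity of the possible winner problem with partitioned preferences. *AAMAS*, 2019.
- B. Kimelfeld, P. G. Kolaitis, and J. Stoyanovich. Computational social choice meets databases. *IJCAI*, 2018.
- B. Kimelfeld, P. G. Kolaitis, and M. Tibi. Query evaluation in election databases. *PODS*, 2019.
- K. Konczak and J. Lang. Voting procedures with incomplete preferences. *IJCAI Workshop on Advances in Preference Handling*, 2005.
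- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 1984.
- L. Xia and V. Conitzer. Determining possible and necessary winners given partial orders. *Journal of Artificial Intelligence Research*, 2011.
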